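# Bundle Enrichment for Global DC Programming: Instance Optimality up to a Polynomial Inflation of the Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bundle method (GBEM-DC) is proposed for the global minimization, over a convex body in $\mathbb R^n$, of a difference $f=f_1-f_2$ of Lipschitz convex functions given by a value and subgradient oracle. The method is deterministic and certifies $\varepsilon$-optimality. We compare it with any other correct method, even a randomized one tailored to the instance, applied to the same objective written as $(f_1+\lambda F)-(f_2+\lambda F)$. Here $F=f_1+f_2$, and $\lambda$ is polynomial in $n$ and in the logarithm of the relative accuracy. On every instance, GBEM-DC makes at most a polynomial factor more oracle calls than this competitor. The bounds concern oracle calls and bundle sizes, not arithmetic operations. We also prove that no method has such a guarantee if the inflation is omitted, or if $F$ is replaced by either component alone. The main tool is an enrichment rule that never stores more cuts than the smallest model of polynomially higher accuracy, for any sequence of trial points and any tolerance whose sum with the modeled function is convex.

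**Keywords:** DC optimization; global optimization; cutting plane; bundle method; oracle complexity; instance optimality

## 1. Introduction

Cutting-plane methods learn a function one linearization at a time. Their cost depends on how many linearizations they collect, and hence on how well these are chosen. We study this choice for the difference of convex (DC) programming problem

$$f^*=\min_{x\in X} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $X\subset\mathbb R^n$ is a convex body of diameter $R$, and the DC components $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex, $L$-Lipschitz and possibly nonsmooth.

The Bundle Enrichment Method of Gaudioso, Taheri, Bagirov and Karmitsa [1] aims to use as little information as possible. Each bundle element serves the model of one component, chosen by the sign of a linearization error, so the bundle sizes are determined during the run. That method terminates at an approximate critical point, and its bundle sizes are not estimated. This suggests a basic question: how much information does a given DC program require, and can a method get by with that amount without knowing it in advance?

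The related work falls into three groups.

- DC bundle methods [1–3] minimize a difference of two cutting-plane models. They are local methods, and their bundles are not compared with the smallest possible ones.
- Outer approximation and branch-and-bound methods solve Problem (1) globally [4–6]. Pirani [7] recently bounded the number of cuts of such a method by $O(\varepsilon^{-r/2})$ when $f_1$ is smooth and its curvature lies in an $r$-dimensional subspace. This bound does not exploit the low accuracy that suffices far from the optimal value, and it is not a comparison with other methods.
- Instance-wise comparisons are known for Lipschitz optimization, in one variable [8] and with factors exponential in $n$ [9], and for approximating convex curves in the plane [10]. Nearly smallest polytope approximations of explicitly given data are computed in [11,12]. The dimension-free algorithm in [12] turns accuracy $\varepsilon$ into $O(\varepsilon^{1/3})$. Coverings by Macbeath regions [13] are instance-optimal up to factors exponential in $n$.

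We give an instance-wise answer for the global solution of Problem (1), with polynomial factors in every dimension. For $\lambda\ge0$, define the *inflated decomposition*

$$f=f_1^\lambda-f_2^\lambda,\qquad f_i^\lambda=f_i+\lambda F,\qquad F=f_1+f_2. \tag{2}$$

Let $Q_\lambda$ be the least expected number of oracle calls made on this one instance by a method that finds $\varepsilon$-minimizers of all instances with probability at least $2/3$. Let $0<\varepsilon\le LR$, and let $\Lambda$ be of order $\log(2nLR/\varepsilon)$. Our results are the following.

- For some $\lambda=O(n^3\Lambda^2)$, the method GBEM-DC certifies an $\varepsilon$-minimizer with bundles of size $O(\Lambda(Q_\lambda+1))$ and with $O(n^6\Lambda^4(Q_\lambda+1))$ oracle calls (Theorem 2).
- No method has such a guarantee for $\lambda=0$, or with $F$ in (2) replaced by $f_1$ or by $f_2$. The gap is superpolynomial in $n$ in all three cases (Theorem 3).
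- The enrichment rule behind the method also gives a local method for the model of [1]. Each of its bundles is no larger than the smallest model of that component at accuracy $\varepsilon/O(n^3\Lambda)$ (Corollary 1).

The main difficulty is that the accuracy needed at $x$ is proportional to $f(x)-f^*+\varepsilon$. This tolerance is unknown and nonconvex, and it varies over many orders of magnitude.

Two restrictions should be noted. First, $Q_\lambda$ can be much larger than $Q_0$; for example, inflation gives a convex problem a nontrivial concave part. Second, operations that do not call the oracle are not counted, and they include the exact solution of a nonconvex master problem.

Section 2 fixes the notation. Section 3 introduces the enrichment rule. The method is described in Section 4 and analyzed in Section 5. Section 6 shows that the inflation is needed, and Section 7 concludes.

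## 2. Notations and Background

The norm $\|\cdot\|$ is Euclidean, and a convex body is a compact convex set with nonempty interior. The data $X$, $L$ and $\varepsilon\in(0,LR]$ are known. We set

$$d=n+1,\qquad \Lambda=\Big\lceil\log_2\frac{2048\,nLR}{\varepsilon}\Big\rceil,\qquad \sigma=\frac1{60d},\qquad K=\frac{6d\Lambda}{\sigma^2}. \tag{3}$$

Thus $K=O(n^3\Lambda)$. All constants in $O(\cdot)$ are absolute, and we have not optimized them.

An oracle call at $y\in X$ returns $f_i(y)$ and an arbitrary but fixed $\xi_i(y)\in\partial f_i(y)$, $i=1,2$. The corresponding linearizations of $f_i$ and of $F$ are

$$\ell_{i,y}(x)=f_i(y)+\langle\xi_i(y),x-y\rangle,\qquad \ell_y=\ell_{1,y}+\ell_{2,y}.$$

The oracle of the pair (2) returns the linearizations $\ell_{i,y}+\lambda\ell_y$.

A possibly randomized method is *$L'$-admissible* if it calls the oracle only in $X$ and, for every pair of convex $L'$-Lipschitz functions and every oracle for them, returns an $\varepsilon$-minimizer of their difference over $X$ with probability at least $2/3$. We define $Q_\lambda$ as the infimum, over all $(2\lambda+1)L$-admissible methods, of the expected number of calls on the pair (2). The method may be chosen with full knowledge of $f_1$ and $f_2$. Search on a fine net shows that $Q_\lambda<\infty$.

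A *cut* of a convex function $\varphi$ on a convex body $Y$ is an affine function $m\le\varphi$ on $Y$. An oracle for $\varphi$ has *accuracy* $\zeta$ if, at each $y\in Y$, it returns a cut $m$ with $m(y)\ge\varphi(y)-\zeta$. Then $h=m(y)+\zeta$ satisfies $\varphi(y)\le h\le\varphi(y)+\zeta$.

The next lemma is the classical center-of-gravity bound.

**Lemma 1.** *Let $\varphi$ be convex and continuous on a convex body $Y\subset\mathbb R^n$, with $\max\varphi-\min\varphi\le A$ and an oracle of accuracy $\zeta$. Let $u$ be a known affine function and $0<\gamma\le A$. With $O(n\log(2A/\gamma))$ calls, one finds $y\in Y$ and $h\in[\varphi(y),\varphi(y)+\zeta]$ such that*

$$h+u(y)\le\min_Y(\varphi+u)+\gamma+\zeta .$$

**Proof.** The body $Y'=\{y\in Y:u(y)\le\min_Yu+A\}$ contains a minimizer $y^*$ of $\varphi+u$, and $\varphi+u$ varies by at most $2A$ on it. Starting from $Y'$, query the centroid $y_k$ of the remaining set, obtain a cut $m_k$, and discard the points where $m_k+u$ exceeds its value at $y_k$. If $m_k+u$ is constant, then $y_k$ has the required property. Otherwise, the remaining volume is at most $1-1/e$ times the previous one [14].

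On $y^*+\frac{\gamma}{2A}(Y'-y^*)$ we have $\varphi+u\le(\varphi+u)(y^*)+\gamma$. By volume, a point of this set is discarded at some step $k$ within the stated number of calls. For this step, $(m_k+u)(y_k)\le(\varphi+u)(y^*)+\gamma$. Return the query with the least value of $(m_k+u)(y_k)$. □

Our lower bounds use the block sensitivity argument from query complexity [15]. Fix a pair with optimal value $f^*$, its oracle, and a bound $L'$. We call $E\subset X$ *decisive* if some pair of convex $L'$-Lipschitz functions has optimal value at most $f^*-2\varepsilon$ and has an oracle giving the same answers on $X\setminus E$.

**Lemma 2.** *On the fixed pair, an $L'$-admissible method queries or returns a point of a given decisive set with probability at least $2/3$. If there are $P$ pairwise disjoint decisive sets, its expected number of calls is at least $2P/3-1$.*

**Proof.** Outside $E$, the objective of the second pair is at least $f^*$, so all its $\varepsilon$-minimizers lie in $E$. With the same random choices, the runs on the two pairs coincide until $E$ is queried. This proves the first claim. The second follows by summing over the sets. □

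## 3. The New Enrichment Rule

In this section, $G$ and $H$ are continuous convex functions on a convex body $Y\subset\mathbb R^n$. We wish to model $G$ from below with the *tolerance* $\tau=H-G$, which need not be convex. We assume that there are known numbers $A\ge a>0$ with $\ln(2nA/a)\le\Lambda$ such that:

- $\tau\ge a$ on $Y$;
- $G$ and $H$ have oracles of accuracy $\zeta=a/K$;
- $H-\ell\le A$ on $Y$ for each cut $\ell$ returned by the oracle of $G$.

A cut $\ell$ of $G$ is *sharp at* $z$ if $G(z)-\ell(z)\le\tau(z)/K$. The cut returned by the oracle at $z$ is sharp at $z$.

Given a trial point $x$, the usual rule stores the linearization at $x$. Our rule searches for a cut that is adequate at $x$ and stays close to $H$ on a large simplex. It maintains a cut $\ell$ of $G$, the point $y_0=x$, the vertices $y_1,\dots,y_d\in Y$ of a simplex $\Delta$, and heights $h_i\in[H(y_i),H(y_i)+\zeta]$. Define

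$$s_i=h_i-\ell(y_i)\ge a,\qquad \beta_0=4d\Lambda,\qquad \beta_1=\dots=\beta_d=1,$$

and the potential

$$\Phi=\ln\operatorname{vol}\Delta-\sum_{i=0}^d\beta_i\ln s_i. \tag{4}$$

Let $b_1,\dots,b_d$ be the barycentric coordinate functions of $\Delta$. For $1\le i\le d$, $\theta\in\{0,\sigma,-\sigma\}$ and a function $\varphi$ on $Y$, put

$$\Gamma_{i,\theta}(\varphi)=\sum_{j=0}^d\frac{\beta_j\varphi(y_j)}{s_j}+\theta\,\frac{\varphi(y_i)}{s_i},\qquad W_{i,\theta}=\Gamma_{i,\theta}(1).$$

Let $z_{i,\theta}\in Y$ be the barycenter of $y_0,\dots,y_d$ with these positive weights. Then $W_{i,\theta}\,\varphi(z_{i,\theta})\le\Gamma_{i,\theta}(\varphi)$ for convex $\varphi$, with equality for affine $\varphi$. For $\theta=0$ we simply write $W$ and $z$.

---

**Algorithm 1: Enrich$(Y,G,H,x)$.**

**Step 0.** (*Initialization*) Let $\ell$ be the oracle cut of $G$ at $x$. Let $\Delta$ be a simplex of maximal volume in $Y$, and compute $h_0,\dots,h_d$.

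**Step 1.** (*Simplex move*) For each $i\in\{1,\dots,d\}$ and each sign, apply Lemma 1 with $\varphi=H-\ell$, $u=\mp s_ib_i/2$ and $\gamma=a/4$. This gives $y$ and $h\in[H(y),H(y)+\zeta]$. If $2(h-\ell(y))\le\pm s_ib_i(y)$, replace $(y_i,h_i)$ by $(y,h)$ and restart Step 1.

**Step 2.** (*Cut move*) For each $i\in\{1,\dots,d\}$ and $\theta=\pm\sigma$, obtain the oracle cut $\ell'$ of $G$ at $z_{i,\theta}$. If replacing $\ell$ by $\ell'$ increases $\Phi$ by at least $\sigma^2$, make the replacement and go to Step 1.

**Step 3.** Return the cut $\ell$ and the *witness* $z$.

---

**Remark 1.** Step 1 is the exchange step for barycentric spanners [16], applied to the vectors $(y,1)/(H-\ell)(y)$. The potential resembles the volumetric barrier [17], but here it is increased rather than decreased. Inequality (6) below expresses closeness in a Hilbert geometry, as with the Macbeath regions in [13].

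**Proposition 1.** *Algorithm 1 stops after $O(n^5\Lambda^2)$ calls to the oracles of $G$ and $H$. Its output satisfies*

$$(H-\ell)(x)\le\tfrac43\,\tau(x), \tag{5}$$

*and every cut $\ell^*$ of $G$ that is sharp at $z$ satisfies*

$$|\ell^*-\ell|\le\tfrac15\,(H-\ell)\quad\text{on }Y. \tag{6}$$

**Proof.** A simplex move multiplies the volume by $|b_i(y)|$ and replaces $s_i$ by $h-\ell(y)$, so it increases $\Phi$ by at least $\ln2$. Hence every move gains at least $\sigma^2$.

By maximality, the initial simplex has $|b_i|\le1$ on $Y$. So $Y$ lies in $\{b_i\le1\text{ for all }i\}$, a homothetic copy of $\Delta$ with ratio $-n$, and $\operatorname{vol}\Delta\ge n^{-n}\operatorname{vol}Y$. Initially $s_i\le2A$, and always $s_i\ge a$. Therefore $\Phi+\beta_0\ln s_0$ never exceeds its initial value by more than

$$n\ln n+d\ln(2A/a)\le d\Lambda .$$

Initially $s_0\le(1+2/K)\tau(x)$, and always $s_0\ge\tau(x)$. Since $\Phi$ increases, at all times

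$$s_0\le e^{1/4}(1+2/K)\tau(x)\le\tfrac43\tau(x),$$

which proves (5). The total increase of $\Phi$ is at most $d\Lambda+2\beta_0/K\le2d\Lambda$. There are thus $O(n^3\Lambda)$ moves, and each pass through Steps 1 and 2 costs $O(n^2\Lambda)$ calls.

Now consider the final state. Step 1 made no move, and $\gamma+\zeta\le a/2$. Lemma 1 gives

$$s_i|b_i|\le2(H-\ell)+a\le3(H-\ell)\quad\text{on }Y,\qquad i=1,\dots,d. \tag{7}$$

Since $\tau\le H-\ell$ and $H-\ell$ is convex,

$$W_{i,\theta}\,\tau(z_{i,\theta})\le\Gamma_{i,\theta}(H-\ell)\le\beta_0+d+\sigma\le6d\Lambda=K\sigma^2 .$$

Consequently, every cut $m$ that is sharp at $z_{i,\theta}$ satisfies

$$W_{i,\theta}\,(G-m)(z_{i,\theta})\le\sigma^2. \tag{8}$$

Let $\ell'$ be the cut rejected at $z_{i,\theta}$, where $\theta=\pm\sigma$, and put $r_j=(\ell'-\ell)(y_j)/s_j<1$. Rejection means that $-\sum_j\beta_j\ln(1-r_j)<\sigma^2$. Using $r_j\le-\ln(1-r_j)$ for $j\ne i$, we obtain

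$$\Gamma_{i,\theta}(\ell'-\ell)<\sigma^2+(1+\theta)r_i+\ln(1-r_i)\le\sigma^2+\theta-\ln(1+\theta)\le2\sigma^2 .$$

The second inequality follows by maximizing over $r_i<1$. Adding (8) for $m=\ell'$ yields

$$W_{i,\theta}\,(G-\ell)(z_{i,\theta})\le3\sigma^2. \tag{9}$$

Finally, let $\ell^*$ be sharp at $z$, and put $r_j^*=(\ell^*-\ell)(y_j)/s_j$. From $\ell\le G$ and (8) with $\theta=0$,

$$\sum_j\beta_jr_j^*=W(\ell^*-\ell)(z)\ge-\sigma^2 .$$

From $\ell^*\le G$ and (9),

$$\sum_j\beta_jr_j^*\pm\sigma r_i^*\le3\sigma^2 .$$

Hence $|r_i^*|\le4\sigma$ for $i=1,\dots,d$. Since $\ell^*-\ell=\sum_{i=1}^dr_i^*s_ib_i$, inequality (7) gives

$$|\ell^*-\ell|\le12d\sigma(H-\ell)=\tfrac15(H-\ell).\qquad\square$$

Let $N(G,\tau)$ be the least number of cuts of $G$ whose maximum is at least $G-\tau$ on $Y$.

**Theorem 1.** *Apply Algorithm 1, with fixed $(Y,G,H)$, at trial points $x^1,\dots,x^P$, obtaining cuts $\ell^k$ and witnesses $z^k$. Suppose that each trial point violates the tolerance for all earlier cuts:*

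$$G(x^k)-\ell^j(x^k)>\tau(x^k)\quad\text{for all }j<k. \tag{10}$$

*Then no cut of $G$ is sharp at both $z^j$ and $z^k$ for $j\ne k$. In particular, $P\le N(G,\tau/K)$.*

**Proof.** Suppose that $\ell^*$ is sharp at $z^j$ and $z^k$, with $j<k$. By (6),

$$\tfrac45(H-\ell^j)\le H-\ell^*\le\tfrac65(H-\ell^k).$$

Evaluating at $x^k$ and using (5) gives $(H-\ell^j)(x^k)\le2\tau(x^k)$, which contradicts (10). A model of accuracy $\tau/K$ contains a sharp cut for every witness, and these cuts must be distinct. □

Theorem 1 already controls the bundles in a local method. Let $\hat f_1,\hat f_2$ be cutting-plane models of the components, as in [1], and let $\iota_X$ be the indicator function of $X$.

**Corollary 1.** *Initialize each $\hat f_i$ with one cut from Enrich$(X,f_i,f_i+\varepsilon,\cdot)$. Repeatedly find a minimizer $x$ of $\hat f_1-\hat f_2$ over $X$. Stop if both errors $f_i(x)-\hat f_i(x)$ are at most $\varepsilon$; otherwise enrich the model with the larger error at $x$. Then $\hat f_i$ never has more than $N(f_i,\varepsilon/K)$ pieces, and the method stops at an $\varepsilon$-critical point:*

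$$\partial_\varepsilon(f_1+\iota_X)(x)\cap\partial_\varepsilon f_2(x)\neq\emptyset .$$

**Proof.** Theorem 1 applies with $a=\varepsilon$ and $A=3LR$, and gives the size bounds and termination. At the last point, let $\ell$ be an active piece of $\hat f_2$. Then $x$ minimizes $\hat f_1-\ell$ over $X$. As both errors are at most $\varepsilon$, the slope of $\ell$ belongs to both sets. □

## 4. The Proposed GBEM-DC Algorithm

A global certificate needs a lower model of $f_1$ and an upper model of $f_2$. For nonempty finite bundles $J_1,J_2\subset X$, define

$$\hat f_1(x)=\max_{y\in J_1}\ell_{1,y}(x),\qquad \check f_2(x)=\max_{\|\xi\|\le L}\ \min_{y\in J_2}\big\{f_2(y)+\langle\xi,x-y\rangle\big\}.$$

Thus $\check f_2$ is the maximum of the affine functions with slope of norm at most $L$ that do not exceed $f_2$ on $J_2$. We have $\hat f_1\le f_1$ and $\check f_2\ge f_2$.

As in level methods [18], the algorithm keeps a number $c$, which here satisfies $c\le f^*-\varepsilon/4$. The function $g=f-c$ serves as the scale of the tolerance. It is not convex, but

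$$F+g=2f_1-c\qquad\text{and}\qquad F-g=2f_2+c \tag{11}$$

are both convex. The first identity allows us to enrich $J_1$ by Algorithm 1 with tolerance $g/4$.

To enrich $J_2$, we apply Algorithm 1 to the conjugate

$$F^*(\xi)=\max_{y\in X}m_y(\xi),\qquad m_y(\xi)=\langle\xi,y\rangle-F(y),$$

on the ball $\Xi=\{\|\xi\|\le2L\}$. Lemma 1 provides an oracle for $F^*$, of any prescribed accuracy, that returns cuts of the form $m_y$. The tolerance $g$ is not a function on $\Xi$. Step 5 below therefore uses the second identity in (11) to find a slope and a constant tolerance that is large enough relative to $g$ at all relevant points.

---

**Algorithm 2: GBEM-DC.**

**Require:** $X$, $L$, $\varepsilon$ and a starting point $x_0\in X$.

**Ensure:** A point $x$ and a number $v$ with $v\le f^*\le f(x)\le v+\varepsilon$.

Set $J_1=J_2=\{x_0\}$, $c=f(x_0)-2LR-\varepsilon/4$ and $\kappa=1/(10\Lambda)$.

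**Step 1.** (*Master problem*) Find a minimizer $x$ of $\hat f_1-\check f_2$ over $X$, and let $v$ be the minimal value. Let $p$ be an affine function attaining $\check f_2(x)$. Call the oracle at $x$, and set
$$\alpha_1=f_1(x)-\hat f_1(x),\qquad \alpha_2=p(x)-f_2(x).$$
Then $\alpha_1+\alpha_2=f(x)-v$.

**Step 2.** (*Stopping test*) If $\alpha_1+\alpha_2\le\varepsilon$, then STOP.

**Step 3.** (*Serious step*) If $\alpha_1+\alpha_2\le g(x)/2$, set $c=v-\varepsilon/4$ and go to Step 1. Otherwise go to Step 4 if $\alpha_1\ge\alpha_2$, and to Step 5 if not.

**Step 4.** (*Null step for $J_1$*) Run Enrich$(X,F,F+g/4,x)$. The returned cut is $\ell_y$ for some queried $y$. Add $y$ to $J_1$ and go to Step 1.

**Step 5.** (*Tilting*) Set $p_0=p+\ell_{1,x}$ and $\mu=2\ell_{2,x}+c$. For $j=1,2,\dots$, put
$$p_j=(1-\kappa)p_{j-1}+\kappa\mu,\qquad t_j=2^{-j}\cdot4LR .$$
Use Lemma 1 to compute $\underline V_j\in[V_j-\varepsilon/64,\,V_j]$, where $V_j=\max_X(p_j-F)$. At the first $j$ with $\underline V_j>t_j$, set $q=p_j$ and $t=t_j$, and let $\xi$ be the slope of $q$.

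**Step 6.** (*Null step for $J_2$*) Run Enrich$(\Xi,F^*,F^*+t,\xi)$. The returned cut is $m_y$ for some $y\in X$. Add $y$ to $J_2$ and go to Step 1.

---

**Remark 2.** Each null step enlarges exactly one bundle, selected by the sign of $\alpha_1-\alpha_2$. This idea comes from [1]. The differences are that $f_2$ is modeled from above, and that the stored point is chosen by Algorithm 1 and is generally not the trial point. The algorithm uses neither $\lambda$ nor $Q_\lambda$.

## 5. Termination Property and Instance Optimality of GBEM-DC

We first bound the number of serious steps.

**Lemma 3.** *Throughout the run, $c\le f^*-\varepsilon/4$ and $\varepsilon/4\le g\le5LR$ on $X$. The level $c$ takes at most $\Lambda$ values, and there are fewer than $\Lambda$ serious steps.*

**Proof.** The first inequality holds initially because $f$ is $2L$-Lipschitz, and later because $v\le f^*$. Put $u=f^*-c-\varepsilon/2$, so that initially $u\le2LR$. At a serious step, $\varepsilon<f(x)-v\le(f(x)-c)/2$. Hence

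$$f^*-c\ge v-c\ge f(x)-v>\varepsilon\qquad\text{and}\qquad v-c\ge\tfrac12(f(x)-c)\ge\tfrac12(f^*-c).$$

So $u>\varepsilon/2$ before the step, and the new value of $u$ is at most $u/2$. There are at most $\log_2(4LR/\varepsilon)+1<\Lambda$ such steps. Also, $g\le2LR+u+\varepsilon/2\le5LR$. □

Put $\eta=f-f^*+2\varepsilon$. This is how far the objective must be lowered at a point to bring it to $f^*-2\varepsilon$. By Lemma 3, at every level,

$$\eta\le8g\quad\text{on }X. \tag{12}$$

**Lemma 4.** *Step 5 ends with some $j\le\Lambda$, and $\xi\in\Xi$ and $\varepsilon/128\le t\le2LR$. Moreover:*

*(i) $q\le F$ on $J_2$;*

*(ii) $\max_X(q-F)>t$;*

*(iii) $g(y)\le40\Lambda t$ for every $y\in X$ with $q(y)\ge F(y)$.*

**Proof.** The slopes of $p_0$ and $\mu$ lie in $\Xi$. We have $p_0\le F$ on $J_2$, and $\mu\le F-g$ on $X$ with equality at $x$, by (11). Each $p_j$ is a convex combination of $p_0$ and $\mu$. This proves $\xi\in\Xi$ and (i), while (ii) follows from the stopping rule.

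In Step 5, $(p_0-F)(x)=\alpha_2>g(x)/4$. For $j\le\Lambda$ we have $(1-\kappa)^j\ge9/10$, and so

$$V_j\ge(p_j-F)(x)\ge\Big(\frac9{40}-\frac1{10}\Big)g(x)\ge\frac{\varepsilon}{32}.$$

Thus $\underline V_j\ge\varepsilon/64$ for these $j$. Since $t_\Lambda<\varepsilon/64$, the loop stops at some $j\le\Lambda$.

If $j\ge2$, then $t_{j-1}\ge\underline V_{j-1}\ge\varepsilon/64$, and hence $V_{j-1}\le2t_{j-1}$. If $j=1$, then $V_0\le4LR=2t$, because $p_0-F$ is $4L$-Lipschitz and nonpositive on $J_2$. In both cases $t\ge\varepsilon/128$ and $V_{j-1}\le4t$. For $y$ as in (iii),

$$0\le(1-\kappa)(p_{j-1}-F)(y)+\kappa(\mu-F)(y)\le4t-\kappa g(y).\qquad\square$$

The assumptions of Section 3 hold in both kinds of null step. In Step 4, $F+g/4$ is convex by (11), and we take $a=\varepsilon/16$. In Step 6 we take $a=t$. In both cases $A=6LR$ is valid, since $F-\ell_y\le4LR$ on $X$ and $F^*-m_y\le4LR$ on $\Xi$.

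The next two lemmas turn the witnesses into disjoint decisive sets for the inflated pair. From now on,

$$\lambda\ge320\Lambda K,\qquad L'=(2\lambda+1)L. \tag{13}$$

**Lemma 5.** *At any one level $c$, Step 4 is executed at most $\frac32(Q_\lambda+1)$ times.*

**Proof.** Consider $P$ such executions, with witnesses $z^1,\dots,z^P$. At each of them, every $y$ already in $J_1$ satisfies

$$F(x)-\ell_y(x)\ge f_1(x)-\ell_{1,y}(x)\ge\alpha_1>g(x)/4 .$$

Thus (10) holds with $\tau=g/4$.

Let $T_y=\ell_{1,y}+\lambda\ell_y$ be the linearization of $f_1^\lambda$ at $y$, and define

$$E_k=\big\{y\in X:\ f_1^\lambda(z^k)-T_y(z^k)<\eta(z^k)\big\}.$$

If $y\in E_k$, then (12) and (13) give

$$F(z^k)-\ell_y(z^k)<\frac{8g(z^k)}{\lambda}\le\frac{\tau(z^k)}{K}.$$

So $\ell_y$ is sharp at $z^k$. By Theorem 1, the sets $E_k$ are pairwise disjoint.

Let $\tilde f_1$ be the supremum of all affine functions that have slope of norm at most $L'$, lie below $f_1^\lambda$, and take a value at most $f_1^\lambda(z^k)-\eta(z^k)$ at $z^k$. This function is convex and $L'$-Lipschitz, and $\tilde f_1\le f_1^\lambda$. For $y\in X\setminus E_k$, the function $T_y$ belongs to this family, so it is also a linearization of $\tilde f_1$ at $y$. Finally,

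$$\tilde f_1(z^k)-f_2^\lambda(z^k)\le f(z^k)-\eta(z^k)=f^*-2\varepsilon .$$

Hence each $E_k$ is decisive, and Lemma 2 gives $Q_\lambda\ge2P/3-1$. □

**Lemma 6.** *For any one value of $t$, Step 6 is executed at most $\frac32(Q_\lambda+1)$ times.*

**Proof.** Consider $P$ such executions, possibly at different levels, with witnesses $\omega^1,\dots,\omega^P\in\Xi$. For every $y\in X$,

$$F^*(\xi)-m_y(\xi)=\max_X(q-F)-(q-F)(y). \tag{14}$$

By Lemma 4(i) and (ii), this exceeds $t$ for all $y$ already in $J_2$. Thus (10) holds with $\tau\equiv t$. By Theorem 1, the sets

$$E_k=\big\{y\in X:\ F^*(\omega^k)-m_y(\omega^k)\le t/K\big\}$$

are pairwise disjoint.

Fix $k$, and let $q$, $\xi$ and $g$ refer to the $k$-th execution. Choose $y^k\in X$ with $m_{y^k}(\omega^k)=F^*(\omega^k)$. The cut $m_{y^k}$ is sharp at $\omega^k$, so (5) and (6) give

$$F^*(\xi)+t-m_{y^k}(\xi)\le\tfrac65\cdot\tfrac43\,t<2t .$$

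By (14) and Lemma 4(ii), $q(y^k)>F(y^k)$. Lemma 4(iii), (12) and (13) now yield

$$\eta(y^k)\le320\Lambda t\le\lambda t/K. \tag{15}$$

Define

$$u_k(y)=\ell_{2,y^k}(y)+\lambda\Big(\langle\omega^k,y\rangle-F^*(\omega^k)+\frac tK\Big),\qquad \tilde f_2=\max\{f_2^\lambda,u_k\}.$$

The slope of $u_k$ has norm at most $L'$, so $\tilde f_2$ is convex and $L'$-Lipschitz. On $X\setminus E_k$ we have $u_k<f_2+\lambda F=f_2^\lambda$, so the oracle answers for $f_2^\lambda$ remain valid for $\tilde f_2$ there. Also, $u_k(y^k)=f_2^\lambda(y^k)+\lambda t/K$. By (15),

$$f_1^\lambda(y^k)-\tilde f_2(y^k)\le f^*-2\varepsilon .$$

Hence each $E_k$ is decisive, and Lemma 2 applies. □

We can now prove the main result.

**Theorem 2.** *Let $f_1,f_2$ be convex and $L$-Lipschitz, let $X$ be a convex body of diameter $R$, and let $0<\varepsilon\le LR$. Let $\lambda\ge320\Lambda K$, a threshold of order $n^3\Lambda^2$. Then GBEM-DC stops with $v\le f^*\le f(x)\le v+\varepsilon$. Its bundles satisfy*

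$$|J_1|,\ |J_2|\le1+\tfrac32\Lambda\,(Q_\lambda+1),$$

*and it makes $O\big(n^6\Lambda^4(Q_\lambda+1)\big)$ oracle calls.*

**Proof.** By Lemmas 3 and 4, each of $c$ and $t$ takes at most $\Lambda$ values. Lemmas 5 and 6 then bound the numbers of null steps, and hence the bundle sizes. There are fewer than $\Lambda$ serious steps, so the algorithm stops. The inequalities follow from $\hat f_1-\check f_2\le f$ and the stopping test.

Step 4 costs $O(n^5\Lambda^2)$ calls by Proposition 1, and Step 5 costs $O(n\Lambda^2)$ calls. In Step 6, an evaluation of $F^*$ with accuracy $t/K$ costs $O(n\Lambda)$ calls by Lemma 1, since $\log K=O(\Lambda)$. Every iteration thus costs $O(n^6\Lambda^3)$ calls. □

The benchmark $Q_\lambda$ can be bounded by an approximation quantity. For a finite set $Z$ with convex hull $X$, let $\hat F_Z=\max_{y\in Z}\ell_y$, and let $\check F_Z$ be the largest convex function on $X$ that does not exceed $F$ on $Z$.

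**Corollary 2.** *Under the assumptions of Theorem 2, let $X$ be the convex hull of a finite set $Z$ such that*

$$\check F_Z-\hat F_Z\le\frac{f-f^*+\varepsilon}{1+\lambda}\quad\text{on }X .$$

*Then GBEM-DC, without knowing $Z$, makes $O(n^6\Lambda^4|Z|)$ oracle calls.*

**Proof.** The functions $(1+\lambda)F-f_1^\lambda=f_2$ and $(1+\lambda)F-f_2^\lambda=f_1$ are convex. So the lower model of $f_1^\lambda$ built on $Z$ has error at most $(1+\lambda)(F-\hat F_Z)$, and the interpolating upper model of $f_2^\lambda$ has error at most $(1+\lambda)(\check F_Z-F)$. Every convex pair with the same answers on $Z$ therefore has objective at least $f^*-\varepsilon$ on $X$.

Consider the method that queries $Z$ and a fixed minimizer $x^*$ of $f$. It returns $x^*$ if the answers are those of the pair (2), and runs an admissible method otherwise. This method is admissible, so $Q_\lambda\le|Z|+1$. □

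**Remark 3.** For example, let $X$ be a simplex, and let $F$ depend only on the orthogonal projection of $x$ onto an unknown subspace of dimension $k$. Cut $X$ by a grid in this subspace with cells of diameter $\varepsilon/(6L(1+\lambda))$, and let $Z$ consist of the vertices of the pieces. Each piece has at most $\binom{n+2k+1}{2k+1}$ vertices. For fixed $k$, the number of calls is then polynomial in $n$ and $LR/\varepsilon$.

## 6. Necessity of the Inflation

The inflation (2) adds multiples of both components. We show that neither can be left out. The case $\lambda=0$ of the next theorem also rules out instance optimality without inflation.

**Theorem 3.** *Let $i\in\{1,2\}$ and $\lambda_0\ge0$, and let $n$ be a sufficiently large even integer. There are $X$, $L$ and $\varepsilon$ with $LR/\varepsilon\le(1+\lambda_0)n^{O(1)}$, and a family of pairs of convex $L$-Lipschitz functions with oracles, such that:*

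*(a) for each pair in the family and each $\lambda\in[0,\lambda_0]$, some $(1+\lambda)L$-admissible method makes at most $6n+1$ calls on $(f_1+\lambda f_i,\ f_2+\lambda f_i)$;*

*(b) every $L$-admissible method makes, on some pair in the family, an expected number of calls at least $n^{\Omega(\log n)}$ if $i=1$, and at least $e^{\Omega(\sqrt n)}$ if $i=2$.*

**Proof.** For (a), as in Corollary 2, it suffices to give $6n+1$ or fewer points whose answers certify that the origin is a global minimizer.

For (b), we construct a *reference pair*, a random decisive set $E$ for it, and a random member of the family. For every fixed $y\in X$, each of the following events will have probability at most $\delta$: that $y\in E$, and that the random member and the reference pair answer differently at $y$.

Given such a construction, let $M=\lfloor1/(6\delta)\rfloor$. By Lemma 2 and a union bound, a run on the reference pair makes at least $M$ calls with probability at least $2/3-M\delta\ge1/2$. Its first $M$ answers agree with those of the random member with probability at least $5/6$. Hence the expected number of calls on some member is at least $M/3$.

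*Case $i=2$.* We hide a polytope behind a Euclidean ball, a device familiar from oracle lower bounds for radii [19]. Let

$$X=\{\|x\|_1\le n^2\},\qquad L=(1+\lambda_0)n^2,\qquad \varepsilon=\tfrac14,\qquad \rho=n^{-3/4}.$$

For an orthogonal matrix $U$, define

$$f_1(x)=L(\|x\|_\infty-1)_+,\qquad f_2^U(x)=\Big(\max\big\{\langle\xi,x\rangle:\|\xi\|\le\rho,\ \|U\xi\|_\infty\le1/n\big\}-1\Big)_+ .$$

The reference pair has $f_2^0(x)=(\rho\|x\|-1)_+$. Since $f_2^U\le f_2^0\le f_1$, all these pairs have optimal value $0$, attained at the origin.

To prove (a), query $0$, $\pm2e_j$, $\pm n^2e_j$ and $\pm nU^Te_j$ for $j=1,\dots,n$. Near $0$ and $\pm2e_j$ the function $f_2^U$ vanishes, so the linearizations of the first component at these points have maximum $f_1$.

The second component $(1+\lambda)f_2^U$ is at most $L$ at the vertices of $X$. It vanishes at the points $\pm nU^Te_j$, whose convex hull contains $[-1,1]^n$. Any convex $\psi$ with these values is thus at most $L$ on $X$ and at most $0$ on the cube. If $\|x\|_\infty=1+u$ with $0<u<1$, write $x=(1-u)x'+u\,(2x')$ with $x'=x/(1+u)$. As $2x'\in X$, this gives $\psi(x)\le Lu$. Hence $\psi\le f_1$ on $X$, which is the required certificate.

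To prove (b), let $s$ be uniform in $\{\pm1\}^n$. Replacing $f_2^0$ by $\max\{f_2^0,\langle s,\cdot\rangle/n-1/2\}$ lowers the objective at $s$ to $-2\varepsilon$. So

$$E=\{y\in X:\langle s,y\rangle/n-1/2>f_2^0(y)\}$$

is decisive. If $y\in E$, then $\langle s,y\rangle>n\rho\|y\|/2$. By Hoeffding's inequality, this has probability at most $e^{-\sqrt n/8}$.

If $\|Uy\|_\infty\le n^{-1/4}\|y\|$, then the reference answer at $y$ is valid for $f_2^U$, and we let the oracle of $f_2^U$ return it. For uniformly random $U$, this condition fails with probability at most $2ne^{-\sqrt n/2}$, by the bound $e^{-nu^2/2}$ on the measure of a spherical cap at height $u$ [20]. For large $n$ we may take $\delta=e^{-\sqrt n/8}$.

*Case $i=1$.* Let $n=2k$, and write $x=(u_1,v_1,\dots,u_k,v_k)$. Put $\nu_j(x)=\min\{u_j,v_j\}$ and $\nu=\sum_j\nu_j$. Let

$$X=\{x\ge0:\|x\|_1\le1\},\qquad L=(1+\lambda_0)k^2,\qquad \varepsilon=\frac1{2k},$$

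and set $r=\lceil\sqrt k\rceil$ and $w=\lfloor\log_2k\rfloor$, so that $w<r$ for large $k$. For $S\subset\{1,\dots,k\}$ with $|S|=w$, define

$$f_2=-(1+\lambda_0)k\,\nu,\qquad f_1^0=-\min_{|I|=r}\sum_{j\in I}\nu_j,\qquad f_1^S=\max\Big\{f_1^0,\,-k\sum_{j\in S}\nu_j\Big\}.$$

These functions are convex and $L$-Lipschitz. The reference pair is $(f_1^0,f_2)$. On $X$ we have $f_2\le f_1^0\le f_1^S\le0$, so all optimal values are $0$, attained at the origin.

To prove (a), query the vertices of $X$ and the $k$ points at which $u_j=v_j=1/2$ for one $j$. The second component $f_2+\lambda f_1^S$ vanishes at the vertices and is at most $-(1+\lambda_0)k/2$ at the other points. Each $x\in X$ is a convex combination of the queried points with weight $2\nu_j(x)$ on the $j$-th midpoint. So any convex function with these values is at most $f_2$ on $X$.

Next, for each of the $2^w$ ways of choosing one variable from every pair in $S$, query the point where the chosen variables are $0$ and all others are $1/n$. There $f_1^0<0$, and $f_1^S$ is locally equal to $-k$ times the sum of the chosen variables. The linearizations of the first component at these points have maximum $-(1+\lambda)k\sum_{j\in S}\nu_j$, which is at least $f_2$ on $X$. This certificate uses at most $2n+1$ points.

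To prove (b), note that $f_1^0$ is a maximum of linear pieces, each equal to minus a sum of $r$ variables from distinct pairs. Let its oracle return an active piece $T_y$, involving the pairs in a set $I(y)$.

Choose one variable from every pair uniformly at random. Let $z$ be the point where the chosen variables are $1/k$ and the others are $0$. Deleting from $f_1^0$ all pieces that vanish at $z$ lowers the objective at $z$ to at most $-1/k=-2\varepsilon$. So $E=\{y\in X:T_y(z)=0\}$ is decisive, and it contains a fixed $y$ with probability $2^{-r}$.

If $S\not\subset I(y)$, then some $j\in S$ has $\nu_j(y)\ge\nu_{j'}(y)$ for all $j'\in I(y)$. Hence $f_1^S(y)=f_1^0(y)$, and we let the oracle of $f_1^S$ return $T_y$. For uniformly random $S$, the inclusion $S\subset I(y)$ has probability at most $(r/k)^w$. We may therefore take $\delta=\max\{2^{-r},(r/k)^w\}=n^{-\Omega(\log n)}$. □

If $\lambda_0$ is polynomial in $n$, then $\Lambda=O(\log n)$ in these examples. So no inflation parameter and no ratio that are polynomial in $n$ and $\Lambda$ can make Theorem 2 true with $F$ replaced by a single component.

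## 7. Conclusions

We have presented a deterministic bundle method for the global solution of DC programs with Lipschitz components over a convex body. Each null step enriches one of two bundles with a cut selected by a volumetric potential. Every such cut comes with a region that any correct method must inspect with probability at least $2/3$ when it works with the inflated decomposition. At a fixed level or tolerance, these regions are disjoint.

As a result, the bundle sizes are within a logarithmic factor, and the number of oracle calls within a polynomial factor, of the optimal cost of the inflated instance. The comparison fails if either part of the inflation is removed.

Two questions remain open. We do not know whether $\lambda$ must grow with $n$ or with the accuracy, since Theorem 3 does not exclude a constant $\lambda>0$ in (2). Also, the constants in (3) are large and the method has not been tested numerically, so the practical value of the enrichment rule remains to be assessed.
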